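# Fast and Safe When the Oracle Lies: Accelerated gradient methods with optimality certificates under adversarial faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strongly convex composite minimization when an adaptive adversary may replace up to $k$ answers of the gradient oracle by arbitrary vectors. One such answer can invalidate the certificate carried by an underestimate sequence, and repeating every query multiplies the cost by $k$. We show that the cost of acceleration and the cost of the lies essentially add. For every integer $J\ge1$, a deterministic algorithm returns a certified $\epsilon$-optimal point after
$$O\big(12^J\sqrt\kappa\,\log(1/\epsilon)+\kappa^{1/(2J)}k\big)$$
queries, where $\kappa$ is the condition number. This is always within a factor $e^{O(\sqrt{\log\kappa})}$ of the lower bound $\Omega(\sqrt\kappa\log(1/\epsilon)+k)$. It is within a constant factor whenever the two terms of that bound differ by a fixed power of $\kappa$. Without knowing $k$, the method withstands a constant fraction of lies while halving the error every $O(\kappa^{1/2+\delta})$ queries, for any fixed $\delta>0$. Near-additivity holds for every Hölder continuous gradient. It fails for Lipschitz functions, whose complexity we show to be $\Theta(\epsilon^{-2}+k\epsilon^{-1})$.

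## 1 Introduction

Consider the composite problem
$$\min_{x\in\mathbb R^n}\{F(x):=f(x)+h(x)\},\tag{1}$$
with minimizer $x^*$ and optimal value $F^*$. The function $h$ is proper, closed and convex, and its proximal map is available. The initial point $x_0$ satisfies $\|x_0-x^*\|\le R$.

**Assumption 1.** The function $f$ is convex and differentiable, and for some $L>0$ and $\nu\in(0,1]$,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu\qquad\text{for all }x,y\in\mathbb R^n.$$

Our main case is $\nu=1$ with $F$ being $\mu$-strongly convex, and then $\kappa:=L/\mu\ge1$.

The algorithm learns about $f$ by sending a point $x$ to an oracle and receiving a vector. An answer other than $\nabla f(x)$ is a *lie*. An adversary who knows $f$, the algorithm and the whole history decides when to lie and what to say. The size of a lie is unrestricted, and no query is guaranteed to be answered truthfully. The algorithm's own arithmetic, including the proximal map, is exact. This models gradients computed on hardware with silent faults, or by an untrusted party.

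Without lies, problem (1) can be solved quickly and with a proof of accuracy. Building on geometric descent [2] and quadratic averaging [3], Jahani, Gudapati, Ma, Tappenden and Takáč [1] introduced underestimate sequences. These are running averages of lower bounds on $F$, and their gap shrinks by the factor $1-1/\sqrt\kappa$ per iteration. Their paper also proposes using the gap to verify the subproblem solutions required by schemes such as Catalyst [4]. Other accuracy certificates are likewise built by averaging [5, 6].

Such an average depends on every answer received so far, so one lie can make it false. Asking each question until $k+1$ answers agree restores safety, at $k+1$ times the cost. Checking the gradient at the end of each restart is cheaper, but one lie can still waste a restart of length $\sqrt\kappa$.

Analyses of acceleration with inexact gradients bound the size of the errors, absolutely [7, 8] or relatively [9]. Accelerated Byzantine-robust methods reduce to that setting by aggregating over workers, most of whom are honest [10]. Adversarial errors and outliers have been studied for unaccelerated subgradient and online methods [11, 12]. Self-stabilizing linear solvers [13] assume that selected steps are reliable. Our model is instead that of searching with lies [14]. We know of no earlier method in this model that keeps the accelerated rate at a subpolynomial price per lie.

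### 1.1 Contributions

- **Nearly additive complexity.** Theorem 2 gives the bound in the abstract. Corollary 2 shows that it determines the query complexity up to $\kappa^{o(1)}$ for all $k$, and up to constants outside any window $\kappa^{-\delta}\le k/(\sqrt\kappa\log(1/\epsilon))\le\kappa^{\delta}$. We do not remove the subpolynomial factor inside the window.
- **Acceleration under a constant fraction of lies.** For every $\delta>0$, a positive fraction of lies, independent of $\kappa$, $n$ and $\epsilon$, is compatible with the exponent $1/2+\delta$ (Corollary 1).
- **Certificates that survive lies.** The returned point comes with a lower bound on $F$ that is valid whichever $k$ answers were false.
- **Smoothness is what matters.** If $M$ is the complexity without lies, then the complexity with $k$ lies is $(M+k)M^{o(1)}$ for every $\nu>0$. For Lipschitz functions it is $\Theta(M+k\sqrt M)$ (Theorems 3 and 4).

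Several ingredients are known. Our subproblem test is the relative error criterion of Solodov and Svaiter [15], with an absolute tolerance added. Lemma 2 is the accelerated proximal point analysis of Güler [16] and Monteiro and Svaiter [17]. Lemma 3 adapts the gradient-norm method of Kim and Fessler [18] and its proximal form [19]. Running these two methods in succession was suggested in [20]; see [21] for small gradients under Hölder smoothness. Hierarchical checking and backtracking come from computation with noise [22, 23].

The new step is to make an accelerated run checkable from a single gradient at every time scale, so that the price of a lie does not grow with the number of scales.

### 1.2 Paper Outline

Section 2 defines certificates that rest on one gradient. Section 3 reduces the computation of such a certificate to that of several easier ones. Sections 4 and 5 give the algorithms and their guarantees. Section 6 contains the complexity lower bounds, and Section 7 concludes.

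## 2 One-Gradient Certificates

**Definition 1.** A *subproblem* is a tuple $P=(q,y,\lambda,\eta)$. Here $q$ is a quadratic whose Hessian is a nonnegative multiple of the identity, $y\in\mathbb R^n$, $\lambda>0$ and $\eta\ge0$, with $\eta>0$ if $\nu<1$. Its *difficulty* is
$$D(P):=\frac{L}{\lambda^\nu\eta^{1-\nu}},$$
read as $L/\lambda$ when $\nu=1$. A triple $(z,\xi,g)$ with $\xi\in\partial h(z)$ *passes* $P$ if $s:=g+\xi+\nabla q(z)$ satisfies
$$\|s\|^2\le2\lambda\langle s,y-z\rangle+\eta^2.\tag{2}$$
It is a *certificate* for $P$ if, in addition, $g=\nabla f(z)$.

Passing can be checked without the oracle. Hence a passing triple is a certificate exactly when one oracle answer is true, however $z$ was found. Note that (2) is equivalent to
$$\|s+\lambda(z-y)\|^2\le\lambda^2\|z-y\|^2+\eta^2.\tag{3}$$

**Proposition 1.** A certificate for $(0,y,\lambda,\eta)$ satisfies
$$F(z)-F^*\le\frac\lambda2\|y-x^*\|^2+\frac{\eta^2}{2\lambda}.$$
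If $\eta=0$, it also satisfies $\|s\|\le2\lambda\|y-x^*\|$.

*Proof.* Since $s\in\partial F(z)$, inequality (2) gives
$$0\le F(z)-F^*\le\langle s,z-x^*\rangle\le\frac{\eta^2-\|s\|^2}{2\lambda}+\|s\|\,\|y-x^*\|.$$
Maximizing over $\|s\|$ proves the first claim. Nonnegativity of the right side proves the second. ∎

If $F$ is $\mu$-strongly convex and $s\in\partial F(z)$, then $F(z)+\langle s,\cdot-z\rangle+\frac\mu2\|\cdot-z\|^2$ is a global lower bound on $F$. We will use the standard consequences
$$F(z)-F^*\le\frac{\|s\|^2}{2\mu},\qquad\|z-x^*\|\le\frac{\|s\|}{\mu}.\tag{4}$$

Easy subproblems are solved by one proximal gradient step.

**Lemma 1.** Let Assumption 1 hold and let $D(P)\le1$. For any $g_0\in\mathbb R^n$, put
$$z=\arg\min_x\Big\{\langle g_0,x\rangle+h(x)+q(x)+\tfrac\lambda2\|x-y\|^2\Big\},\qquad\xi=-g_0-\nabla q(z)-\lambda(z-y).\tag{5}$$
Then $\xi\in\partial h(z)$. If $g_0=\nabla f(y)$, then $(z,\xi,\nabla f(z))$ is a certificate for $P$.

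*Proof.* The inclusion is the optimality condition for $z$. If $g_0=\nabla f(y)$, then $s+\lambda(z-y)=\nabla f(z)-\nabla f(y)$. The norm of this vector is at most
$$L\|z-y\|^\nu\le(\lambda\|z-y\|)^\nu\eta^{1-\nu}\le\max\{\lambda\|z-y\|,\eta\},$$
which gives (3). ∎

## 3 Averaging Down to a Single Lower Bound

Set $\beta:=1+1/\nu$ and $\gamma:=2/(1+3\nu)$. A reader interested only in the main case may take $\beta=2$, $\gamma=1/2$ and $\eta=0$.

Algorithm 1 solves a subproblem using $2N$ easier ones. Its first stage reduces the function value. Its second stage averages lower bounds, as an underestimate sequence does, but with weights that increase to 1. The final average is therefore a single lower bound.

> **Algorithm 1.** Reduce$(P)$, for $P=(q,y,\lambda,\eta)$ and an integer $N\ge1$
>
> 1. Set $\bar q=q+\frac\lambda2\|\cdot-y\|^2$, $\ \Lambda=\frac{\lambda N^2}{4\beta}$, $\ \bar\eta=\frac{\eta\sqrt N}{2\beta}$ and $z_0=v_0=y$.
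> 2. For $i=1,\dots,N$:
>    - Set $y_i=\frac{i-1}{i+1}z_{i-1}+\frac2{i+1}v_{i-1}$.
>    - Obtain $(z_i,\xi,g)$ passing $(\bar q,y_i,\Lambda,\bar\eta)$.
>    - Set $s_i=g+\xi+\nabla\bar q(z_i)$ and $v_i=v_{i-1}-\frac i{2\Lambda}s_i$.
> 3. Set $w_N=z_N$ and $u_N=0$. For $m=N,\dots,1$:
>    - Set $\theta_m=1-(1-\frac1m)^\beta$, $\ b_m=\frac{\beta\lambda}2(\frac Nm)^\beta$, $\ \lambda_m=\Lambda(\frac Nm)^{\beta-2}$, $\ \eta_m=\frac mN\bar\eta$.
>    - Obtain $(w_{m-1},\xi,g)$ passing $\big(\bar q-\langle u_m,\cdot\rangle,\ w_m-\frac{2\theta_m}{b_m}u_m,\ \lambda_m,\ \eta_m\big)$.
>    - Set $u_{m-1}=(1-\theta_m)u_m+\theta_m\big(g+\xi+\nabla\bar q(w_{m-1})\big)$.
> 4. Return $w_0$ and the last $\xi$.

Let $\Psi=F+\bar q$. This function is $\lambda$-strongly convex. Denote its minimizer by $z^*$ and its minimum by $\Psi^*$, and put $\rho=\|y-z^*\|$. In the next two lemmas, all $2N$ triples are assumed to be certificates.

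**Lemma 2.** The first stage achieves
$$\Psi(z_N)-\Psi^*\le\frac{2\Lambda\rho^2}{N^2}+\frac{N\bar\eta^2}{2\Lambda}.$$

*Proof.* Put $a_i=i/(2\Lambda)$ and $A_i=i(i+1)/(4\Lambda)$. Then
$$A_i=A_{i-1}+a_i,\qquad A_iy_i=A_{i-1}z_{i-1}+a_iv_{i-1},\qquad a_i^2\le A_i/\Lambda.$$
Let $E_0=0$ and $E_i=A_i(\Psi(z_i)-\Psi^*)$ for $i\ge1$. Using $s_i\in\partial\Psi(z_i)$, and then (2),
$$\begin{aligned}E_i-E_{i-1}&\le\langle s_i,A_{i-1}(z_i-z_{i-1})+a_i(z_i-z^*)\rangle\\&=A_i\langle s_i,z_i-y_i\rangle+a_i\langle s_i,v_{i-1}-z^*\rangle\\&\le\frac{A_i}{2\Lambda}\big(\bar\eta^2-\|s_i\|^2\big)+\frac{a_i^2}2\|s_i\|^2+\frac12\|v_{i-1}-z^*\|^2-\frac12\|v_i-z^*\|^2.\end{aligned}$$
The total coefficient of $\|s_i\|^2$ is nonpositive. Summing gives $E_N\le\rho^2/2+NA_N\bar\eta^2/(2\Lambda)$. Divide by $A_N\ge N^2/(4\Lambda)$. ∎

**Lemma 3.** The second stage achieves $u_0\in\partial\Psi(w_0)$ and
$$\|u_0\|^2\le b_N\big(\Psi(z_N)-\Psi^*\big)+\frac{\beta^2\bar\eta^2}N.$$

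*Proof.* In step $m$, write $s=g+\xi+\nabla\bar q(w_{m-1})\in\partial\Psi(w_{m-1})$ and $d=s-u_m$. Thus $u_{m-1}=u_m+\theta_md$. Define $\phi_N\equiv\Psi^*$ and
$$\phi_{m-1}=(1-\theta_m)\phi_m+\theta_m\big(\Psi(w_{m-1})+\langle s,\cdot-w_{m-1}\rangle\big).$$
Each $\phi_m$ is an affine lower bound on $\Psi$ with slope $u_m$. Consider the nonnegative gaps
$$\Delta_m=(\Psi-\phi_m)(w_m),\qquad\Delta_m'=(\Psi-\phi_m)(w_{m-1}).$$
The vector tested in (2) at step $m$ is $d$. Convexity and (2) therefore give
$$\Delta_m'-\Delta_m\le\langle d,w_{m-1}-w_m\rangle\le\frac{\eta_m^2-\|d\|^2}{2\lambda_m}-\frac{2\theta_m}{b_m}\langle d,u_m\rangle.$$
By the parameter choices and Bernoulli's inequality, $b_m/(2\lambda_m)=\beta^2/m^2\ge\theta_m^2$. Multiplying by $b_m$ and completing the square,
$$b_m\Delta_m'+\|u_{m-1}\|^2\le b_m\Delta_m+\|u_m\|^2+\frac{\beta^2\bar\eta^2}{N^2}.\tag{6}$$
For $m\ge2$ we have $\Delta_{m-1}=(1-\theta_m)\Delta_m'$ and $b_m=(1-\theta_m)b_{m-1}$, so $b_m\Delta'_m=b_{m-1}\Delta_{m-1}$. Hence (6) telescopes, and dropping $b_1\Delta_1'\ge0$ gives the bound. Finally, $\theta_1=1$, so $u_0$ is the last $s$. ∎

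**Proposition 2.** Every subproblem posed by Algorithm 1 has difficulty at most $4\beta N^{-1/\gamma}D(P)$. The output $(z,\xi)$ always satisfies $\xi\in\partial h(z)$. If all $2N$ triples are certificates, then $(z,\xi,\nabla f(z))$ is a certificate for $P$.

*Proof.* Since $\nu(\beta-2)=1-\nu$,
$$\lambda_m^\nu\eta_m^{1-\nu}=\Lambda^\nu\bar\eta^{1-\nu}\ge\lambda^\nu\eta^{1-\nu}\,\frac{N^{(1+3\nu)/2}}{4\beta}.$$
This proves the first claim. The second is part of the definition of passing.

For the third, Lemmas 2 and 3 with $b_N=\beta\lambda/2$ give
$$\|u_0\|^2\le\tfrac14\lambda^2\rho^2+\tfrac12\eta^2.$$
Applying (4) to $\Psi$ shows that $\lambda\rho\le\lambda\|z-y\|+\|u_0\|$. Therefore
$$\|u_0\|^2\le\tfrac12\lambda^2\|z-y\|^2+\tfrac12\|u_0\|^2+\tfrac12\eta^2.$$
Since $u_0=\nabla f(z)+\xi+\nabla q(z)+\lambda(z-y)$, this is (3). ∎

## 4 Algorithms and Convergence Guarantees for Strongly Convex Functions

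### 4.1 A Fault-Tolerant Subproblem Solver

The procedure Confirm$(z,r)$ queries $z$ until some vector has appeared $r$ times, and returns that vector. It receives at most $r$ true answers. Its result is wrong only if it receives at least $r$ lies.

Given a subproblem with $D(P)\ge1$ and a depth $J\ge1$, set
$$M=D(P)^\gamma,\qquad N=\big\lceil(4\beta)^\gamma M^{1/J}\big\rceil,\qquad r_j=(3N)^j,\qquad r=r_J.\tag{7}$$
These values stay fixed throughout the recursion below. By Proposition 2, each reduction divides the difficulty by at least $D(P)^{1/J}$. Thus Lemma 1 applies after $J$ reductions.

> **Algorithm 2.** Solve$_j(P)$
>
> Repeat the following *round of level $j$*:
> 1. If $j=0$, query $y$ once to get $g_0$, and compute $(z,\xi)$ by (5). If $j\ge1$, set $(z,\xi)=$ Reduce$(P)$, obtaining each triple from Solve$_{j-1}$.
> 2. Set $g=$ Confirm$(z,r_j)$.
> 3. If $(z,\xi,g)$ passes $P$, return it. Otherwise the round has *failed*.

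A wrong confirmation is caught by the test one level higher, unless the adversary also corrupts the longer confirmation made there. So each lie pays for wasted work at only two levels.

**Theorem 1.** Let Assumption 1 hold. At any moment during Solve$_J(P)$, if it has received $k'$ lies, then it has made at most
$$3r+(9N+4)k'$$
queries. If it receives fewer than $r$ lies in total, it returns a certificate.

*Proof.* The returned triple passes $P$, and its gradient was confirmed $r$ times. This proves the second claim.

For the first, regard the single query in a level-0 round as a confirmation of level $-1$, with $r_{-1}=1$. Up to the moment considered, let

- $k_j$ be the number of lies received in confirmations of level $j$;
- $n_j$ be the number of level-$j$ rounds begun;
- $e_j$ be the number of level-$j$ rounds that failed.

Suppose all confirmations of levels $j-1$ and $j$ within a level-$j$ round are correct. For $j\ge1$, its subcalls then return certificates, so the round succeeds by Proposition 2. For $j=0$ it succeeds by Lemma 1. Distinct rounds of one level are disjoint in time, so
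$$e_j\le\frac{k_j}{r_j}+\frac{k_{j-1}}{r_{j-1}}.\tag{8}$$
Each call has at most one round that has not failed. Hence
$$n_J\le1+e_J,\qquad n_j\le2Nn_{j+1}+e_j\quad(0\le j<J).\tag{9}$$

The number of true answers is at most $n_0+\sum_{j=0}^Jn_jr_j$. Define $T_0=2$ and $T_j=2NT_{j-1}+r_j$. By induction, $T_j\le3r_j$. Substituting (9) for $n_0,n_1,\dots,n_J$ in turn, and then using (8), gives
$$n_0+\sum_{j=0}^Jn_jr_j\le T_J+\sum_{j=0}^Je_jT_j\le3r+\sum_{j=0}^J\big(3k_j+9Nk_{j-1}\big)\le3r+(9N+3)k'.$$
Adding the $k'$ lies completes the proof. ∎

When the total number of lies is known to be at most $k$, a final answer can be made certain. The procedure Audit$(z,g)$ queries $z$ repeatedly. It *accepts* once $k+1$ answers equal $g$. It *rejects* once the answers different from $g$ outnumber those equal to $g$ by $r$.

**Lemma 4.** Suppose an audit receives $k'\le k$ lies. If it accepts, then $g=\nabla f(z)$ and it has made at most $k+1+k'$ queries. If it rejects, then it has made at most $r+2k'$ queries. It rejects a correct $g$ only if $k'\ge r$.

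*Proof.* Among $k+1$ equal answers at least one is true. This gives the claims about acceptance. On rejection, for some $a$ there are $a$ answers equal to $g$ and $a+r$ others. If $g$ is wrong, then $a\le k'$. If $g$ is correct, then $a+r\le k'$. ∎

### 4.2 An Accelerated Algorithm with Backtracking

Now let $\nu=1$ and let $F$ be $\mu$-strongly convex. We use subproblems $(0,y,\mu/16,0)$, whose difficulty is $16\kappa$. In (7) we then have $M=4\sqrt\kappa$ and $N\le4M^{1/J}$, so
$$N\le16\,\kappa^{1/(2J)},\qquad r\le4\cdot12^J\sqrt\kappa.\tag{10}$$

With $r$ lies the adversary can corrupt a whole call. Algorithm 3 therefore keeps its iterates on a stack and retests the top one before using it. It needs neither $R$ nor function values.

> **Algorithm 3.** Fault-tolerant accelerated method
>
> Start with the stack $(x_0)$. Let $i$ always denote the index of the top entry. Repeat the following *phase*:
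> 1. If $i\ge1$, set $g=$ Confirm$(x_i,r)$ and $s=g+\xi_i$. If $\|s\|>\mu4^{-i}\|x_i-x_0\|$, remove the top entry and end the phase.
> 2. (Optional stopping rule.) If $i\ge1$ and $\|s\|^2\le2\mu\epsilon$, run Audit$(x_i,g)$. If it accepts, stop and return $x_i$ and $s$.
> 3. Set $(z,\xi,g')=$ Solve$_J(0,x_i,\mu/16,0)$.
> 4. If $i=0$ or $\|z-x_i\|\le2\cdot4^{-i}\|x_i-x_0\|$, add $(x_{i+1},\xi_{i+1})=(z,\xi)$ to the stack.

**Theorem 2.** Let Assumption 1 hold with $\nu=1$, let $F$ be $\mu$-strongly convex, and let $J\ge1$.

(a) Run Algorithm 3 without Step 2, and put $\omega=9N+12$. Suppose that $k_t$ of the first $t$ answers are lies and that $t\ge\omega k_t+8r$. Then the top entry $\hat x_t$ after $t$ queries satisfies
$$\|\hat x_t-x^*\|\le36\cdot2^{-(t-\omega k_t)/(2r)}R.$$

(b) Run Algorithm 3 with Step 2, against at most $k$ lies. It returns a point $x$ and a vector $s\in\partial F(x)$ with $F(x)-F^*\le\|s\|^2/(2\mu)\le\epsilon$. The number of queries is at most
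$$32\cdot12^J\sqrt\kappa\,\ell+164\,\kappa^{1/(2J)}k,\qquad\ell:=\log_2\Big(2+\frac{\mu R^2}\epsilon\Big).$$

*Proof.* Put $d_i=\|x_i-x_0\|$. Call an entry with $i\ge1$ *valid* if
$$\|\nabla f(x_i)+\xi_i\|\le\mu4^{-i}d_i.$$
By (4), a valid entry satisfies
$$\|x_i-x^*\|\le4^{-i}d_i,\qquad\text{and hence}\qquad d_i\le\tfrac43R.\tag{11}$$
Call a phase *clean* if it receives fewer than $r$ lies.

*Clean phases make progress.* In a clean phase, Step 1 removes the top entry exactly when that entry is invalid. Suppose such a phase reaches Step 3. By Theorem 1 it obtains a certificate. Put $s'=\nabla f(z)+\xi$. Proposition 1 and (4) give
$$\|s'\|\le\tfrac\mu8\|x_i-x^*\|,\qquad\|z-x^*\|\le\tfrac18\|x_i-x^*\|.$$

If $i=0$, then $\|z-x_0\|\ge\frac78\|x_0-x^*\|$. So $\|s'\|\le\frac\mu7\|z-x_0\|$, and the new entry is valid.

If $i\ge1$, then (11) gives $\|z-x_i\|\le\frac984^{-i}d_i$, so the entry is added. Also $\|z-x_0\|\ge d_i/2$. Therefore
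$$\|s'\|\le\tfrac\mu84^{-i}d_i\le\mu4^{-(i+1)}\|z-x_0\|,$$
and again the new entry is valid.

Consider the number of valid entries minus the number of invalid ones. A completed clean phase raises it by one. Any other phase lowers it by at most one. So after $S$ completed phases, of which $B$ are not clean,
$$\text{the stack contains at least }S-2B\text{ valid entries.}\tag{12}$$

*Proof of (a).* By Theorem 1, a phase that has received $k'$ lies has made at most $4r+(9N+4)k'$ queries. Thus $t\le4r(S+1)+(9N+4)k_t$, and $B\le k_t/r$. By (12), there is a valid entry with index
$$p\ge\frac{t-\omega k_t}{4r}-1\ge1.$$
Step 4 ensures $\|x_{j+1}-x_j\|\le2\cdot4^{-j}d_j$ for all consecutive entries with $j\ge p$, valid or not. So $d_j\le e^{2/3}d_p\le2d_p$ for $j\ge p$. Together with (11), this gives
$$\|\hat x_t-x^*\|\le4^{-p}d_p+\sum_{j\ge p}4\cdot4^{-j}d_p=\tfrac{19}3\,4^{-p}d_p\le9\cdot4^{-p}R.$$
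Substituting the bound on $p$ proves (a).

*Proof of (b).* Correctness follows from Lemma 4 and (4).

Let $i_\epsilon=\lceil\ell/4\rceil$. By (11), a valid entry with $i\ge i_\epsilon$ has $\|\nabla f(x_i)+\xi_i\|^2\le2\mu\epsilon$. By Lemma 4, a clean phase starting from such an entry stops the algorithm. Hence entries with index above $i_\epsilon$ are added only in phases that are not clean, and the top index is at most $i_\epsilon+B$.

By (12), the number of phases before the last one is at most $i_\epsilon+3B\le i_\epsilon+3k/r$. By Theorem 1 and Lemma 4, each of these makes at most $5r+(9N+4)k'$ queries if it receives $k'$ lies. The last phase makes at most $r+k+1+k'$. The total is at most
$$5ri_\epsilon+r+1+(9N+20)k\le8r\ell+(9N+20)k.$$
Now apply (10). ∎

Part (a) requires no bound on the number of lies. It therefore covers an adversary who never stops.

**Corollary 1.** Let $\kappa>1$, $\delta>0$ and $J=\lceil\delta\log_{12}\kappa\rceil$. Suppose that $t\ge768\,\kappa^{1/2+\delta}$, and that at most a fraction $12^{-1/(2\delta)}/312$ of the first $t$ answers are lies. Then
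$$\|\hat x_t-x^*\|\le36\cdot2^{-t/(192\kappa^{1/2+\delta})}R.$$

*Proof.* By (10), $r\le48\kappa^{1/2+\delta}$ and $\omega\le156\cdot12^{1/(2\delta)}$. So $t-\omega k_t\ge t/2\ge8r$, and Theorem 2(a) applies. ∎

## 5 Algorithms and Convergence Guarantees for Weakly Smooth Functions

We now drop strong convexity and allow any $\nu\in(0,1]$. The parameters $L,\nu,R,\epsilon,k$ are given.

**Theorem 3.** Let Assumption 1 hold, and suppose that $M:=(LR^{1+\nu}/\epsilon)^{2/(1+3\nu)}\ge1$. Put $c_\nu=3+3(4\beta)^\gamma$. For every $J\ge1$, a deterministic algorithm facing at most $k$ lies returns an $\epsilon$-optimal point after
$$O\big(c_\nu^JM+c_\nu M^{1/J}k\big)$$
queries.

*Proof.* Let $P=(0,x_0,\epsilon/R^2,\epsilon/R)$, so that $D(P)^\gamma=M$. Run Solve$_J(P)$ and audit the gradient it returns. Repeat until an audit accepts. The accepted triple is a certificate by Lemma 4, so its point is $\epsilon$-optimal by Proposition 1.

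An attempt that receives fewer than $r$ lies is accepted. Hence at most $k/r$ attempts are rejected. Theorem 1 and Lemma 4 then bound the total number of queries by
$$4r\cdot\frac kr+3r+(k+1)+(9N+4)k.$$
By (7), $3N\le c_\nu M^{1/J}$ and $r\le c_\nu^JM$. ∎

## 6 Complexity Lower Bounds

For a class of problems, let $Q$ be the least number of queries with which a deterministic algorithm can guarantee an $\epsilon$-optimal point, in every dimension, against $k$ lies. The lower bounds in this section also hold when the oracle reports function values.

We use three known bounds for deterministic methods without lies, valid in sufficiently high dimension.

- For $L$-smooth, $\mu$-strongly convex functions with $\kappa\ge2$ and $\epsilon\le c\mu R^2$, where $c>0$ is a small absolute constant, $\Omega(\sqrt\kappa\,\ell)$ queries are needed [24, 25].
- Under Assumption 1, with $h$ the indicator of a ball of radius $R$, $\Omega_\nu\big((LR^{1+\nu}/\epsilon)^{2/(1+3\nu)}\big)$ queries are needed [26, Corollary 1].
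- For $L$-Lipschitz convex functions with $\epsilon\le LR/8$, $\Omega((LR/\epsilon)^2)$ queries are needed [24].

### 6.1 Smooth Functions

**Corollary 2.** In the setting of Theorem 2, let $\kappa\ge2$ and $\epsilon\le c\mu R^2$, and put $Q_0=\sqrt\kappa\,\ell$. Then
$$\Omega(Q_0+k)\le Q\le e^{O(\sqrt{\log\kappa})}(Q_0+k).$$
For each fixed $\delta>0$, moreover, $Q=\Theta_\delta(Q_0+k)$ whenever $k\le\kappa^{-\delta}Q_0$ or $k\ge\kappa^\delta Q_0$.

The same statements hold in the setting of Theorem 3 for $M\ge2$. There $M$ replaces both $Q_0$ and $\kappa$, and the constants depend on $\nu$.

*Proof.* Each class contains two problems with the same $h$ and no common $\epsilon$-optimal point. For the first class, take $\frac\mu2\|x-x_0\pm Re_1\|^2$. For the second, take two opposite and sufficiently steep linear functions on the ball.

Answer the first $k$ queries according to one problem and the next $k$ according to the other. Both problems remain possible, so $Q>2k$. Combining this with the bounds without lies gives $Q=\Omega(Q_0+k)$.

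For the upper bounds, apply Theorem 2(b) with the following depths:

- $J=\lceil\sqrt{\ln\kappa}\,\rceil$ in general;
- $J=\lceil1/(2\delta)\rceil$ when $k\le\kappa^{-\delta}Q_0$;
- $J=\lceil\delta\log_{12}\kappa\rceil$ when $k\ge\kappa^\delta Q_0$.

For Theorem 3, the corresponding depths are $\lceil\sqrt{\ln M}\,\rceil$, $\lceil1/\delta\rceil$ and $\lceil\delta\log_{c_\nu}M\rceil$. ∎

### 6.2 A Comparison with Lipschitz Functions

Without lies, the complexity exponent $2/(1+3\nu)$ is continuous at $\nu=0$. With lies there is a jump. The reason is that, for a nonsmooth function, a proof of optimality may need many distinct subgradients, and each must be protected separately. In this subsection a true answer is any subgradient of $f$.

**Theorem 4.** Let $h\equiv0$, let $f$ be convex and $L$-Lipschitz, and let $\epsilon\le LR/8$. Then
$$Q=\Theta\Big(\frac{L^2R^2}{\epsilon^2}+k\,\frac{LR}\epsilon\Big).$$
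The lower bound $\Omega(kLR/\epsilon)$ also holds for randomized algorithms that succeed with probability $2/3$.

*Proof.* Rescale so that $L=R=1$ and $x_0=0$.

*Upper bound.* This is the usual subgradient analysis. Run $T$ steps of the projected subgradient method on the unit ball with step size $1/\sqrt T$. Replace any answer of norm above 1 by zero. Whatever vectors $g_t$ are used,
$$\sum_t\langle g_t,x_t-x^*\rangle\le\sqrt T.$$
For a true answer, $f(x_t)-F^*\le\langle g_t,x_t-x^*\rangle$. For a lie, this inequality fails by at most 4. The average iterate thus has error at most $1/\sqrt T+4k/T$. So $T=\lceil4/\epsilon^2+8k/\epsilon\rceil$ suffices.

*Lower bound.* Let $m=\lceil1/\epsilon\rceil-1\ge7$, so that $1/m>\epsilon$. In $\mathbb R^m$, put $a_i=e_i-\frac1m\mathbf 1$ and define
$$f_0(x)=\max_i\langle a_i,x\rangle,\qquad f_j(x)=\max\Big\{-\frac1m,\ \max_{i\ne j}\langle a_i,x\rangle\Big\}\quad(1\le j\le m).$$
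For $j\ge1$, the function $f_j$ is 1-Lipschitz and attains its minimum $-1/m$ at $e_j$. Since $\sum_ia_i=0$, we have $f_0\ge0$.

Let $i(x)$ be the first index attaining the maximum in $f_0(x)$. For every $j\ne i(x)$,
$$f_j(x)=f_0(x)\ge0\qquad\text{and}\qquad a_{i(x)}\in\partial f_j(x).$$
So the answer $(f_0(x),a_{i(x)})$ can be a lie only for $f_{i(x)}$. Likewise, $x$ can be $\epsilon$-optimal only for $f_{i(x)}$.

The adversary for $f_j$ gives this answer at every query until the $(k+1)$-st query with $i(x)=j$. From that query on it tells the truth.

Take an algorithm that makes at most $T$ queries, and fix its random seed. Run it for at most $T$ queries with all answers taken from $f_0$. At most $T/(k+1)$ indices occur as $i(x)$ more than $k$ times. For every other $j$, the run against the adversary for $f_j$ is identical to this run. Their common output is $\epsilon$-optimal for at most one $j$.

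Averaging over the seed gives $\frac23m\le1+T/(k+1)$. Hence $T\ge(k+1)/(3\epsilon)$. The term $\epsilon^{-2}$ is the bound without lies. ∎

## 7 Conclusion

An accelerated method does not need to trust its whole history. Its averaged lower bounds can be collapsed to a single gradient at every time scale, and it is enough to protect those gradients. This gives certified solutions of (1) at nearly the cost $\sqrt\kappa\log(1/\epsilon)+k$, and nearly accelerated convergence under a constant fraction of arbitrary lies. Any Hölder continuity of the gradient gives near-additivity, while Lipschitz continuity of the function does not.

The results concern query complexity, and the constants have not been tuned for practical use. It remains open whether the factor $e^{O(\sqrt{\log\kappa})}$ can be removed when $k$ is comparable to $\sqrt\kappa\log(1/\epsilon)$.
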